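# $L_p$-Nested Symmetric Distributions by Cavalieri's Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $L_p$-nested symmetric density depends on its argument only through a tree of $L_p$-norms. The main theorem of Sinz and Bethge gives the normalization constant of such a density and the explicit distribution of its directional part. We prove this theorem, for all trees and all positive exponents, from one observation: when the coordinates outside a subtree are held fixed, the value at the root is an increasing function of the value of the subtree. Applied to a leaf, this reduces the Jacobian of the polar-like coordinates to a derivative in one variable. Applied to a lowest inner node, it lets us remove that node by Cavalieri's principle. The volume of a nested ball is therefore a ratio of volumes of ordinary $L_p$-balls, and the nesting requires no integral to be evaluated. We also give short derivations of the layer marginals and of the characterization of the factorial case.

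## 1. Introduction

Density models can be compared by likelihood only if their normalization constants are known. For the $\nu$-spherical distributions of Fernández et al. [1995], whose densities are functions of a positively homogeneous function $\nu$, finding this constant amounts to finding the volume of $\{\nu\le1\}$. If $\nu$ is the $L_p$-norm on $\mathbb R^m$, with $0<p<\infty$, that volume has been known since Dirichlet [1839]:

$$
\omega(m,p)=\frac{\big(2\,\Gamma[1+1/p]\big)^m}{\Gamma[1+m/p]}. \tag{1}
$$

The corresponding distributions were studied by Gupta and Song [1997] and Song and Gupta [1997].

Sinz and Bethge [2010] extended this theory to trees of $L_p$-norms with a separate exponent at each node. Their main theorem has three parts: the Jacobian of a polar-like coordinate system, the volume and surface of the unit ball, and the resulting symmetric and uniform distributions (their Propositions 1–3 and Corollary 1). They obtain the Jacobian from a Laplace expansion, two lemmas on derivatives along paths in the tree, and an inductive cancellation. They obtain the volume by introducing angular variables at each node and evaluating a weighted Dirichlet integral there.

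The volume has also been studied in convex geometry. The shortest derivation known to us is due to Barthe and is reported, with an extension by Hinrichs, in Kempka and Vybíral [2017, Section 3.2]. It integrates the exponential of an $L_p$-sum in two ways, which gives a recursion that can be applied at every node (for the recursion, see also Naor [2021, Section 6.1]). Kempka and Vybíral noticed that their answer for trees with two levels is a ratio of volumes of ordinary $L_p$-balls. In their closing section they asked whether this has a geometric explanation that would allow a non-analytical proof.

Here, we give such a proof for arbitrary trees. We change the exponent of a lowest inner node to that of its parent. This multiplies the volumes of all sections in the direction of that node by the same constant, and it makes the node redundant. Comparing sections in this way is not new. Gordon et al. [1997, Lemma 2.1] use it to exchange summands in a direct sum of normed spaces, and for exponents of at least one the identity of Kempka and Vybíral is a special case of their lemma. What we add is the use of this exchange to flatten the tree. The same sections also give the Jacobian by a routine substitution, with no determinant to expand and no sums to cancel.

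Compared with the exponential method, our argument needs no auxiliary integrand, no radial integration and no special functions to handle the nesting. Formula (1) enters only at the end, to express the answer by Gamma functions. Its usual one-line proof, recalled in Appendix A, does use an exponential integral. If that line is counted, the two derivations of the volume have similar length, and the gain is that the tree is handled by elementary geometry. For the Jacobian, a few lines replace several pages.

Section 2 describes the sections and derives the Jacobian. Section 3 computes the volume and completes the proof of the main theorem. Section 4, which is not needed for that proof, treats marginals.

## 2. $L_p$-Nested Functions, Sections and Jacobian

Our running example is

$$
f(\boldsymbol x)=|x_1|+\sqrt{x_2^2+x_3^2}, \tag{2}
$$

an $L_1$-norm whose second argument is an $L_2$-norm. Its unit ball is a double cone.

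In general, take a rooted tree whose leaves are the coordinates $x_1,\dots,x_n$, with $n\ge2$. Each inner node $I$ carries an exponent $p_I\in(0,\infty)$. The value of the leaf $x_i$ is $|x_i|$, and the value of an inner node is

$$
v_I=\Big(\sum_{k=1}^{\ell_I}v_{I,k}^{\,p_I}\Big)^{1/p_I}.
$$

The *$L_p$-nested function* $f$ is the value of the root. It is positively homogeneous of degree one. A node with a single child only passes a value on, so we assume $\ell_I\ge2$. Leaves are assigned the exponent $1$. The notation, which is mostly that of Sinz and Bethge, is collected in Table 1.

| Symbol | Meaning |
|---|---|
| $\emptyset$, $\mathcal I$ | the root; the set of inner nodes, including the root |
| $(I,1),\dots,(I,\ell_I)$ | the children of $I$ |
| $I^-$ | the parent of $I$ |
| $n_I$ | the number of leaves in the subtree at $I$ |
| $\boldsymbol x_I$, $\boldsymbol x_{\widehat I}$ | the coordinates inside and outside that subtree |
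| $v_I=f_I(\boldsymbol x_I)$ | the value of $I$ |
| $\mathcal L_I$ | the nodes on the path from $I$ to the root, including $I$ and excluding the root |

*Table 1. Notation.*

**Lemma 1 (Sections).** *Let $J\ne\emptyset$ be a node and fix $\boldsymbol x_{\widehat J}$. Then $f(\boldsymbol x)=\Phi(v_J)$, where $\Phi:[0,\infty)\to[\Phi(0),\infty)$ is an increasing bijection that does not depend on the function $f_J$. For $v_J>0$,*

$$
\Phi'(v_J)=\prod_{L\in\mathcal L_J}\Big(\frac{v_L}{v_{L^-}}\Big)^{p_{L^-}-1}. \tag{3}
$$

*Proof.* For $L\in\mathcal L_J$ we have $v_{L^-}=(v_L^p+c)^{1/p}$, where $p=p_{L^-}$ and $c\ge0$ is determined by $\boldsymbol x_{\widehat J}$. This function of $v_L$ is continuous, strictly increasing and unbounded, with derivative $(v_L/v_{L^-})^{p-1}$. The map $\Phi$ is the composition of these functions. $\square$

**Definition 1 (Polar-like coordinates; Sinz and Bethge [2010]).** For $x_n\ne0$ put

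$$
r=f(\boldsymbol x),\qquad \boldsymbol u=(x_1,\dots,x_{n-1})/r,\qquad \Delta=\operatorname{sgn}x_n .
$$

By Lemma 1, $\boldsymbol u$ ranges over $\mathcal D=\{\boldsymbol u\in\mathbb R^{n-1}:f(\boldsymbol u,0)<1\}$, and each $\boldsymbol u\in\mathcal D$ determines a unique $u_n>0$ with $f(\boldsymbol u,u_n)=1$. The inverse transformation is $\boldsymbol x=r\,(\boldsymbol u,\Delta u_n)$.

Write $\mathcal L$ for the path $\mathcal L_J$ of the leaf $J=x_n$, and $g_L=g_L(\boldsymbol u)$ for the value of the node $L$ at the point $(\boldsymbol u,u_n)$. Explicitly, $g_\emptyset=1$, and for $L\in\mathcal L$ with parent $I$,

$$
g_L=\Big(g_I^{\,p_I}-\sum_{K\text{ sibling of }L}f_K(\boldsymbol u_K)^{p_I}\Big)^{1/p_I}.
$$

The Jacobian becomes simple if the coordinates are changed in two steps. We first show this for the double cone.

**Example 1.** For the function (2) and $x_3>0$, hold $x_1,x_2$ fixed and replace $x_3$ by $r$. From $x_3^2=(r-|x_1|)^2-x_2^2$ we get $dx_3=\frac{r-|x_1|}{x_3}\,dr$. Now hold $r$ fixed and put $(x_1,x_2)=r\boldsymbol u$. The result is $d\boldsymbol x=r^2\,\frac{1-|u_1|}{u_3}\,dr\,d\boldsymbol u$.

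**Proposition 1 (Jacobian).** *On each of the half-spaces $\Delta=\pm1$,*

$$
d\boldsymbol x=r^{n-1}G(\boldsymbol u)\,dr\,d\boldsymbol u,\qquad G(\boldsymbol u)=\prod_{L\in\mathcal L}g_L(\boldsymbol u)^{\,p_L-p_{L^-}}. \tag{4}
$$

*Wherever the Jacobian matrix $\mathcal J$ of $(\boldsymbol u,r)\mapsto\boldsymbol x$ exists, $|\det\mathcal J|=r^{n-1}G(\boldsymbol u)$.*

*Proof.* Let $\boldsymbol y=(x_1,\dots,x_{n-1})$ and factor the transformation as

$$
(\boldsymbol u,r)\ \longmapsto\ (\boldsymbol y,r)\ \longmapsto\ (\boldsymbol y,x_n).
$$

The first step is the dilation $\boldsymbol y=r\boldsymbol u$ at fixed $r$. It maps onto $\{r>f(\boldsymbol y,0)\}$ and contributes the factor $r^{n-1}$.

The second step is the substitution $x_n=\Delta\,\Phi^{-1}(r)$ at fixed $\boldsymbol y$. The ratios in (3) are invariant under dilation, so this step contributes

$$
\frac1{\Phi'(|x_n|)}=\prod_{L\in\mathcal L}\Big(\frac{g_{L^-}}{g_L}\Big)^{p_{L^-}-1}=\prod_{L\in\mathcal L}g_L^{\,(p_L-1)-(p_{L^-}-1)}=G(\boldsymbol u).
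$$

In collecting the powers we used that $g_\emptyset=1$ and that the leaf has exponent $1$.

Tonelli's theorem now gives (4). Both steps have triangular Jacobian matrices, which gives the determinant. $\square$

Only a derivative in $x_n\neq0$ was used for (4). Exponents $p_I\le1$, for which the sphere has corners or cusps, therefore need no separate treatment.

## 3. Volume, Symmetric Distribution and Uniform Distribution

Let $\mathcal V_f(R)$ be the volume of $\{f\le R\}$. Following Sinz and Bethge, we call its derivative $\mathcal S_f(R)$ the *surface*. This is the quantity needed for normalization, and it generally differs from the Euclidean surface area. By homogeneity,

$$
\mathcal V_f(R)=R^n\,\mathcal V_f(1),\qquad \mathcal S_f(R)=nR^{n-1}\,\mathcal V_f(1).
$$

Once more, the double cone shows the whole argument.

**Example 2.** For fixed $x_1$, the section of the unit ball of (2) is a disc of radius $1-|x_1|$. Replace each disc by the $L_1$-ball of the same radius. Every area is multiplied by $2/\pi$, and the double cone turns into the octahedron $|x_1|+|x_2|+|x_3|\le1$, of volume $4/3$. Hence $\mathcal V_f(1)=\frac43\cdot\frac\pi2=\frac{2\pi}3$.

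**Proposition 2 (Volume and surface).** *For every $L_p$-nested function $f$,*

$$
\mathcal V_f(1)=\omega(n,p_\emptyset)\prod_{J\in\mathcal I,\ J\ne\emptyset}\frac{\omega(n_J,p_J)}{\omega(n_J,p_{J^-})}. \tag{5}
$$

*In terms of Gamma functions, $\mathcal V_f(R)=\frac Rn\,\mathcal S_f(R)$ and*

$$
\mathcal S_f(R)=2^nR^{n-1}\prod_{I\in\mathcal I}\frac{\prod_{k=1}^{\ell_I}\Gamma[n_{I,k}/p_I]}{p_I^{\ell_I-1}\,\Gamma[n_I/p_I]}. \tag{6}
$$

*Proof.* If the root is the only inner node, (5) is the definition of $\omega$. Otherwise choose an inner node $J\ne\emptyset$ whose children are all leaves. Let $\tilde f$ be $f$ with $p_J$ replaced by $p_{J^-}$.

Fix $\boldsymbol x_{\widehat J}$. By Lemma 1, the sections of $\{f\le1\}$ and $\{\tilde f\le1\}$ are either both empty, or they are an $L_{p_J}$-ball and an $L_{p_{J^-}}$-ball in $\mathbb R^{n_J}$ with the same radius $\Phi^{-1}(1)$. Cavalieri's principle gives

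$$
\mathcal V_f(1)=\frac{\omega(n_J,p_J)}{\omega(n_J,p_{J^-})}\;\mathcal V_{\tilde f}(1).
$$

In $\tilde f$ the node $J$ has the same exponent as its parent, so it can be deleted and its leaves attached to the parent. Every other inner node keeps its exponent, its parent and its number of leaves. Induction on the number of inner nodes proves (5).

It remains to insert (1). Put $\sigma(m,p)=m\,\omega(m,p)=p\,c_p^m/\Gamma[m/p]$, where $c_p=2\,\Gamma[1+1/p]$. Since $\sigma(1,p)=2$ for each of the $n$ leaves, (5) can be regrouped as

$$
\mathcal S_f(1)=2^n\prod_{I\in\mathcal I}\frac{\sigma(n_I,p_I)}{\prod_{k=1}^{\ell_I}\sigma(n_{I,k},p_I)} .
$$

The powers of $c_{p_I}$ cancel because $n_I=\sum_k n_{I,k}$. What is left is (6). $\square$

Sinz and Bethge also state the result with Beta functions. That form follows from $B[a,b]=\Gamma[a]\Gamma[b]/\Gamma[a+b]$ by telescoping:

$$
\frac{\prod_{k=1}^{\ell_I}\Gamma[n_{I,k}/p_I]}{\Gamma[n_I/p_I]}=\prod_{k=1}^{\ell_I-1}B\Big[\frac{n_{I,1}+\dots+n_{I,k}}{p_I},\frac{n_{I,k+1}}{p_I}\Big].
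$$

**Example 3.** For an $L_q$-norm of $k$ many $L_p$-norms, each on $m$ coordinates, (5) reads

$$
\mathcal V_f(1)=\omega(km,q)\,\Big(\frac{\omega(m,p)}{\omega(m,q)}\Big)^k .
$$

This is the identity for which Kempka and Vybíral [2017, equation (19)] sought a geometric explanation. Each of the $k$ equal factors comes from reshaping the sections in one block.

The last part of the main theorem follows by combining the two propositions.

**Corollary 1 (Symmetric and uniform distribution).** *The probability densities on $\mathbb R^n$ that are functions of $f$ are exactly*

$$
\rho(\boldsymbol x)=\frac{\varrho(f(\boldsymbol x))}{f(\boldsymbol x)^{n-1}\,\mathcal S_f(1)}, \tag{7}
$$

*where $\varrho$ is a probability density on $(0,\infty)$ and $\mathcal S_f(1)$ is given by (6). Under (7), the variables $r$, $\boldsymbol u$ and $\Delta$ are independent. The radius $r$ has density $\varrho$, the sign $\Delta$ is uniform on $\{-1,1\}$, and $\boldsymbol u$ has the $L_p$-nested uniform density $2G(\boldsymbol u)/\mathcal S_f(1)$ on $\mathcal D$.*

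*Proof.* Integrating (4) over both halves of the unit ball gives $\mathcal V_f(1)=\frac2n\int_{\mathcal D}G$. Hence $2G/\mathcal S_f(1)$ is a probability density. For any measurable $\phi\ge0$, (4) gives on each half-space

$$
\phi(f(\boldsymbol x))\,d\boldsymbol x=\Big(\mathcal S_f(1)\,r^{n-1}\phi(r)\,dr\Big)\cdot\Big(\frac{2G(\boldsymbol u)}{\mathcal S_f(1)}\,d\boldsymbol u\Big)\cdot\frac12 . \tag{8}
$$

This is a product measure in $(r,\boldsymbol u,\Delta)$. Its total mass is one if and only if $\varrho(r)=\mathcal S_f(1)\,r^{n-1}\phi(r)$ is a probability density. $\square$

## 4. Marginals

We now recover two further results of Sinz and Bethge, their Propositions 4 and 5. Applying (8) to the subtree at a node $J$ gives

$$
\int_{\mathbb R^{n_J}}\phi(f_J(\boldsymbol x_J))\,d\boldsymbol x_J=\mathcal S_{f_J}(1)\int_0^\infty\phi(v)\,v^{n_J-1}\,dv . \tag{9}
$$

This also holds for a leaf, with $\mathcal S_{f_J}(1)=2$.

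**Proposition 3 (Layer marginals).** *Let $\boldsymbol x$ have density (7), and let $\mathcal K$ be a set of nodes with disjoint subtrees. The values $(v_J)_{J\in\mathcal K}$ and the coordinates outside these subtrees have the joint density*

$$
\frac{\varrho(f)}{\mathcal S_f(f)}\prod_{J\in\mathcal K}\mathcal S_{f_J}(1)\,v_J^{n_J-1},
$$

*where $f$ is regarded as a function of these variables.*

*Proof.* Integrate a nonnegative test function of these variables against (7), and apply (9) once for each $J\in\mathcal K$. $\square$

Sinz and Bethge absorb the constants $\mathcal S_{f_J}(1)$ into the surface term.

Their proof of the next statement relies on a characterization by Sinz et al. [2009], which is formulated for differentiable bounded densities. A direct argument needs neither that characterization nor any regularity of the density.

**Proposition 4 (Factorial distributions).** *If $\boldsymbol x$ has density (7) and independent coordinates, then all inner nodes have the same exponent $p$, and $\rho(\boldsymbol x)\propto\exp(-\lambda\|\boldsymbol x\|_p^p)$ almost everywhere for some $\lambda>0$.*

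*Proof.* See Appendix B. $\square$

## 5. Conclusion

We derived the main theorem on $L_p$-nested symmetric distributions by holding the coordinates outside one subtree fixed. When the subtree is a leaf, this gives the Jacobian and shows why only the path from that leaf to the root appears in it. When the subtree is a lowest inner node, it removes the node at the cost of a ratio of two classical volumes. The normalization constant is thus explicit because every nested ball can be reshaped, section by section, into an ordinary $L_p$-ball.

## Appendix A. Volume of the Ordinary $L_p$-Ball

We recall the standard proof of (1) [see Pisier, 1989, p. 11]. Writing $e^{-s}=\int_s^\infty e^{-t}\,dt$ and using Tonelli's theorem,

$$
\big(2\,\Gamma[1+1/p]\big)^m=\int_{\mathbb R^m}e^{-\|\boldsymbol x\|_p^p}\,d\boldsymbol x=\int_0^\infty\omega(m,p)\,t^{m/p}e^{-t}\,dt=\omega(m,p)\,\Gamma[1+m/p].
$$

## Appendix B. Independent Coordinates

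The argument uses the classical functional equation behind Maxwell's characterization of the Gaussian, solved in the usual way by weak differentiation.

*Proof of Proposition 4.* For every node $J$, the density (7) depends on $\boldsymbol x_J$ only through $v_J$. The marginal density of $\boldsymbol x_J$ therefore has the form $\phi_J(v_J)$.

Let $I$ be an inner node and $J$ one of its children. Split $\boldsymbol x_I=(\boldsymbol x_J,\boldsymbol z)$, and put $a=v_J^{p_I}$ and $b=v_I^{p_I}-a$. Then $b^{1/p_I}$ is an $L_p$-nested function of $\boldsymbol z$, or the absolute value of a single coordinate. The densities of $\boldsymbol x_I$, $\boldsymbol x_J$ and $\boldsymbol z$ can be written as $\psi(a+b)$, $\psi_1(a)$ and $\psi_2(b)$.

By (9), the functions $\psi,\psi_1,\psi_2$ are locally integrable on $(0,\infty)$, and none vanishes almost everywhere. Also by (9), the image of Lebesgue measure under $\boldsymbol x_I\mapsto(a,b)$ has a positive density on $(0,\infty)^2$. Independence thus gives

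$$
\psi(a+b)=\psi_1(a)\,\psi_2(b)\qquad\text{for almost all }a,b>0 .
$$

The operator $\partial_a-\partial_b$ annihilates the left side in the sense of distributions, so $\psi_1'\otimes\psi_2=\psi_1\otimes\psi_2'$. Pair this in the variable $b$ with a test function $\chi$ satisfying $\int\chi\psi_2=1$. We obtain $\psi_1'=-\lambda\psi_1$ for a constant $\lambda$, and substituting back gives $\psi_2'=-\lambda\psi_2$. Hence $\psi_1$, $\psi_2$ and $\psi$ are almost everywhere positive multiples of $e^{-\lambda t}$. Integrability of the densities forces $\lambda>0$.

We have shown that $\phi_I(v)$ and $\phi_J(v)$ are both proportional to $\exp(-\lambda v^{p_I})$. If $J$ is an inner node, the same argument applied at $J$ gives $\phi_J(v)\propto\exp(-\lambda'v^{p_J})$ with $\lambda'>0$, so $p_J=p_I$. All inner nodes therefore share one exponent $p$, and $f=\|\cdot\|_p$. The case $I=\emptyset$ gives the form of $\rho$. $\square$
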